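# Stationarity of all cluster points of a penalty trust-region method for nonlinear bilevel optimization under a Łojasiewicz condition on the constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the penalty trust-region method of El-Sobky and Abo-Elnaga for the Karush–Kuhn–Tucker form of the nonlinear bilevel problem. Its convergence theorem concerns one subsequence and needs bounded penalty parameters and bounded Hessian approximations. We prove that every cluster point is a limit of iterates whose stationarity residuals tend to zero. We assume bounded iterates, Lipschitz first derivatives, Powell's growth condition on the Hessian approximations, and the Kurdyka–Łojasiewicz property of the constraint violation alone. The penalty parameter may diverge, and no constraint qualification is needed. The conclusion fails for a $C^\infty$ constraint in one variable, even with exact Hessians.

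For bounded iterates and Hessian approximations of norm $O(k^p)$, we also determine when at least one such cluster point is guaranteed. The exact ranges are $p\le 2/3$ for $C^r$ constraints ($2\le r<\infty$, dimension unrestricted), $p<1$ for $C^\infty$ constraints, and $p\le1$ for analytic constraints.

**Key Words:** Nonlinear bilevel optimization; Penalty method; Trust-region; Kurdyka–Łojasiewicz property; C-stationarity; Global convergence.

**MSC 2010:** 90C30, 90C33, 65K05.

## 1 Introduction

In the nonlinear bilevel optimization (NBLO) problem, a leader fixes $x\in\Re^{n_1}$ knowing that a follower will answer with a solution $y\in\Re^{n_2}$ of a second problem:

$$\min_{x,y}\ f_u(x,y)\quad\text{subject to}\quad g_u(x,y)\le0,\quad y\in\arg\min_{y'}\{f_l(x,y'):g_l(x,y')\le0\}.\tag{1.1}$$

Here $g_u$ has $m_1$ components and $g_l$ has $m_2$. Put $L=f_l+\lambda^Tg_l$. Writing the Karush–Kuhn–Tucker (KKT) conditions in place of the follower's problem gives

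$$\begin{array}{ll}\min&f_u(x,y)\\ \text{subject to}&\nabla_yL=0,\quad \lambda_jg_{l_j}=0\quad(j=1,\dots,m_2),\\ &g_u\le0,\quad g_l\le0,\quad-\lambda\le0.\end{array}\tag{1.2}$$

All our results concern (1.2). For its relation to (1.1), see [10].

Let $\bar x=(x,y,\lambda)\in\Re^n$, and collect the constraint functions of (1.2) in a vector $P(\bar x)$. Following [11], let $Z(\bar x)$ be diagonal, with entry 0 for each strictly satisfied inequality and 1 otherwise. The constraint violation and the merit function are

$$\phi=\tfrac12\|ZP\|^2,\qquad \ell(\bar x;\rho)=f_u(\bar x)+\rho\,\phi(\bar x),$$

and $\nabla\phi=\nabla P\,ZP$. El-Sobky and Abo-Elnaga [13] compute steps from the subproblem

$$\min_{\|s\|\le\delta_k}\ q_k(s)=f_{u_k}+\nabla f_{u_k}^Ts+\tfrac12s^TH_ks+\tfrac{\rho_k}2\|Z_k(P_k+\nabla P_k^Ts)\|^2,\tag{1.3}$$

where $H_k$ is symmetric. After every step they revise $\rho_k$ by a rule based on that of Yuan [25]. Their main result, Theorem 3.12 of [13], is

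$$\liminf_{k\to\infty}\big[\|\nabla f_{u_k}\|+\|\nabla\phi_k\|\big]=0.\tag{1.4}$$

It is proved under the standing assumption that $\{H_k\}$ and $\{\rho_k\}$ are bounded. Since (1.4) is impossible when $\nabla f_u$ stays away from zero, the usual case is $\rho_k\to\infty$. For that case [13] gives Fritz John conditions along a subsequence. When $m_2\ge1$, however, these hold at every feasible point of (1.2); see [19].

Two lines of work give more. The first treats methods that solve each penalized problem to a prescribed tolerance. Feasible limits of their *outer* iterates satisfy a complementary approximate KKT condition under a Łojasiewicz inequality [3], and are C-stationary under suitable constraint qualifications [14, 2]. These results say nothing about the intermediate iterates, and the method of [13] imposes no such tolerance.

The second line allows unbounded $H_k$. Powell [17] and Toint [21] obtain a $\liminf$ result from a divergent series condition, which is $S_3$ below. See also [8, Section 8.4] and the recent papers [12, 18]. Unbounded approximations are also admitted in the inner loop of the augmented Lagrangian method in [7]. In these analyses the function being minimized stays fixed.

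Other methods reach stronger conclusions in other settings. Xu, Li and Pong [23] prove convergence of the whole sequence for a quadratic penalty method with equality constraints. They use the Kurdyka–Łojasiewicz (KL) property of the exact penalty function, which involves the objective. Nurkanović and Leyffer [16] reach B-stationary points by solving subproblems with complementarity constraints.

We keep the method of [13] and improve its theorem in three ways.

1. Suppose that the iterates are bounded, Powell's condition holds, and $\phi$ has the KL property. Then *every* cluster point is stationary in the sense of Definition 3.2, whether or not $\rho_k$ is bounded. The objective needs only a Lipschitz gradient. The main tool is a capped merit function, whose total increase over all penalty updates is finite.
2. When $\rho_k$ is bounded, (1.4) holds as a full limit under Powell's condition.
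3. When $\rho_k$ is unbounded, Powell's condition alone is not enough. The admissible growth of $H_k$ depends on the smoothness of the constraints, and Table 2 gives the exact exponents for bounded iterates.

To our knowledge, statements 1 and 3 have no counterpart in the literature on penalty trust-region methods.

Section 2 recalls the algorithm, and Section 3 analyzes it. Section 4 applies the theory and gives problems that show its limits. Section 5 concludes.

A subscript $k$ means evaluation at $\bar x_k$, and norms are Euclidean. We write

$$G_k=\nabla f_{u_k}+\rho_k\nabla\phi_k,\qquad B_k=H_k+\rho_k\nabla P_kZ_k\nabla P_k^T,\qquad M_k=1+\max_{i\le k}\|H_i\|.$$

Thus $q_k(s)=q_k(0)+G_k^Ts+\frac12s^TB_ks$. The letters $c$ and $C$ denote positive constants that do not depend on $k$ and may change from line to line.

## 2 Description of the Trust-Region Algorithm

### 2.1 How to compute $s_k$

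The step comes from Steihaug's method [20], with a fixed tolerance $0<\varepsilon_0<1$ as in [13]. We include Steihaug's boundary test $c_j\ge\gamma_j$. It is not printed in [13], but the constraint in (1.3) requires it.

**Algorithm 2.1** (trial step). Set $s^0=0$ and $w_0=v_0=-G_k$. For $j=0,1,\dots$:

1. Let $\gamma_j>0$ solve $\|s^j+\gamma_jv_j\|=\delta_k$.
2. If $v_j^TB_kv_j\le0$, or if $c_j=\|w_j\|^2/v_j^TB_kv_j\ge\gamma_j$, return $s^j+\gamma_jv_j$.
3. Set $s^{j+1}=s^j+c_jv_j$ and $w_{j+1}=w_j-c_jB_kv_j$. If $\|w_{j+1}\|\le\varepsilon_0\|w_0\|$, return $s^{j+1}$.
4. Set $v_{j+1}=w_{j+1}+(\|w_{j+1}\|^2/\|w_j\|^2)v_j$.

### 2.2 How to test $s_k$ and update $\delta_k$

Put
$$Ared_k=\ell(\bar x_k;\rho_k)-\ell(\bar x_k+s_k;\rho_k),\qquad Pred_k=q_k(0)-q_k(s_k).$$
Fix $0<\tau_1<\tau_2\le1$, $0<\eta_1<1<\eta_2$ and $0<\delta_{\min}\le\delta_0\le\delta_{\max}$.

**Algorithm 2.2** (acceptance). While $Ared_k<\tau_1Pred_k$, set $\delta_k=\eta_1\|s_k\|$ and recompute $s_k$. Then set $\bar x_{k+1}=\bar x_k+s_k$ and

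$$\delta_{k+1}=\begin{cases}\max\{\delta_k,\delta_{\min}\}&\text{if }Ared_k<\tau_2Pred_k,\\ \min\{\delta_{\max},\max\{\delta_{\min},\eta_2\delta_k\}\}&\text{otherwise.}\end{cases}$$

From now on, $s_k$ and $\delta_k$ denote the accepted step and its radius.

### 2.3 How to update $\rho_k$

**Algorithm 2.3** (penalty parameter). Set $\rho_{k+1}=\rho_k$ if

$$Pred_k\ge\|\nabla\phi_k\|\min\{\|\nabla\phi_k\|,\delta_k\},\tag{2.1}$$

and $\rho_{k+1}=2\rho_k$ otherwise.

**Algorithm 2.4** (main algorithm). Given $\bar x_0$ and $\rho_0=1$, apply Algorithms 2.1–2.3 for $k=0,1,\dots$.

The stopping tests of [13] are switched off, so that the sequence is infinite. If $G_k=0$, we accept $s_k=0$, keep the radius, and apply Algorithm 2.3.

## 3 Convergence Analysis

### 3.1 Assumptions

Let $\Omega$ be a closed convex set containing all iterates and trial points. Each result lists which of the following assumptions it uses.

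**[$S_1$]** $f_u$ and $P$ are continuously differentiable, and $\nabla f_u$ and $\nabla P$ are Lipschitz on $\Omega$.

**[$S_2$]** $f_u$, $\nabla f_u$, $P$ and $\nabla P$ are bounded on $\Omega$.

**[$S_3$]** (Powell's condition) $\sum_k1/M_k=\infty$.

**[$S_4$]** $\{\bar x_k\}$ is bounded, and $\phi$ has the KL property at each of its cluster points.

The analysis in [13] assumes $C^2$ functions and also uses Lipschitz continuity of $\nabla\phi$. For bounded iterates and $C^2$ functions $f_u$ and $P$, assumptions $S_1$ and $S_2$ hold with $\Omega$ a ball.

**Definition 3.1** (KL property). The function $\phi$ has the KL property at $\bar x_*$ if there are $\eta>0$ and a continuous concave function $\psi$ on $[0,\eta)$ with the following properties. First, $\psi(0)=0$, and $\psi$ is $C^1$ with $\psi'>0$ on $(0,\eta)$. Second,

$$\psi'\big(\phi(\bar x)-\phi(\bar x_*)\big)\|\nabla\phi(\bar x)\|\ge1\tag{3.1}$$

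for all $\bar x$ near $\bar x_*$ with $0<\phi(\bar x)-\phi(\bar x_*)<\eta$.

We use two known facts. A $C^1$ function that is locally definable in an o-minimal structure has the KL property everywhere [15, 5]. This applies to $\phi$ when $P$ is semialgebraic or real analytic. Also, if $\phi$ is constant on a compact set and has the KL property at each of its points, then one pair $(\eta,\psi)$ serves on a neighborhood of that set [6, Lemma 6].

**Definition 3.2** (asymptotic stationarity). A cluster point $\bar x_*$ is *asymptotically stationary* if, along some subsequence,

$$\bar x_k\to\bar x_*\quad\text{and}\quad\|G_k\|+\|\nabla\phi_k\|\to0.$$

Such a point is stationary for the violation $\phi$. Moreover, $G_k=\nabla f_{u_k}+\nabla P_k\mu_k$ with $\mu_k=\rho_kZ_kP_k$. The inequality components of $\mu_k$ are nonnegative and vanish for strictly satisfied constraints. So a feasible asymptotically stationary point is an approximate KKT point of (1.2). If also
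$$\sum_i|(\mu_k)_iP_i(\bar x_k)|=2\rho_k\phi_k\to0$$
along the subsequence, it is a *complementary approximate KKT* (CAKKT) point in the sense of [3].

Next put $h=-g_l$ and $F=(\nabla_yL,\,g_u,\,\lambda,\,h)$. Call $\nu=(\nu^e,\nu^u,\alpha,\beta)$ *admissible* at a feasible point if $\nu^u\ge0$ and $\nu^u_ig_{u_i}=\alpha_j\lambda_j=\beta_jh_j=0$ there, for all $i$ and $j$.

**Definition 3.3** (see [19]). A feasible point $\bar x_*$ satisfies *MPCC-MFCQ*, the Mangasarian–Fromovitz qualification for complementarity constraints, if $\nu=0$ is the only admissible vector with $\nabla F(\bar x_*)\nu=0$. It is *C-stationary* if $\nabla f_u(\bar x_*)+\nabla F(\bar x_*)\nu=0$ for some admissible $\nu$ with $\alpha_j\beta_j\ge0$ for all $j$.

The first lemma connects the three definitions. The argument for part (ii) is of the kind used in [14, 2].

**Lemma 3.1.** *Assume $S_1$. Let $\bar x_*$ be feasible and satisfy MPCC-MFCQ. Then:*

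*(i) $\|\nabla\phi\|\ge c\,\phi^{3/4}$ near $\bar x_*$, so $\phi$ has the KL property at $\bar x_*$.*

*(ii) If $\bar x_*$ is asymptotically stationary, it is C-stationary.*

*Proof.* We have $\nabla\phi=\nabla F\,\nu(\bar x)$, where $\nu^e=\nabla_yL$, $\nu^u=\max\{g_u,0\}$ and

$$\alpha_j=\min\{\lambda_j,0\}+\lambda_jh_j^2,\qquad\beta_j=\min\{h_j,0\}+\lambda_j^2h_j.$$

The two terms of $\alpha_j$ never have opposite signs, and the same is true of $\beta_j$.

Suppose that $\bar x^i\to\bar x_*$, $t_i>0$ and $t_i\nu(\bar x^i)\to\bar\nu$. We claim that $\bar\nu$ is admissible at $\bar x_*$ and that $\bar\alpha_j\bar\beta_j\ge0$.

The conditions on $\bar\nu^u$ are clear. If $\lambda_j>0$ at $\bar x_*$, then $h_j(\bar x_*)=0$, and $|\alpha_j|\le(|h_j|/\lambda_j)|\beta_j|$ nearby. Hence $\bar\alpha_j=0$. By symmetry, $h_j(\bar x_*)>0$ gives $\bar\beta_j=0$.

Next, $\alpha_j\beta_j<0$ requires $\lambda_jh_j<0$. If $\lambda_j<0<h_j$, then $|\beta_j|\le|\lambda_jh_j||\alpha_j|$, and the other case is symmetric. So always $\alpha_j\beta_j\ge-|\lambda_jh_j|\,\|\nu\|^2$. Since $\lambda_jh_j\to0$, the claim follows.

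If $\|\nabla\phi(\bar x^i)\|/\|\nu(\bar x^i)\|\to0$ for some $\bar x^i\to\bar x_*$, the claim with $t_i=1/\|\nu(\bar x^i)\|$ contradicts MPCC-MFCQ. Thus $\|\nabla\phi\|\ge c\|\nu\|$ near $\bar x_*$.

The products satisfy $|\lambda_jh_j|^3\le|\alpha_j\beta_j|\le\|\nu\|^2$. Every other component of $ZP$ is at most $\|\nu\|$ in absolute value. Hence $\phi\le C\|\nu\|^{4/3}$ near $\bar x_*$. This proves (i), with $\psi$ a multiple of $t^{1/4}$.

For (ii), $\rho_k\nabla\phi_k=G_k-\nabla f_{u_k}$ is bounded along the subsequence of Definition 3.2. Hence so is $\rho_k\nu(\bar x_k)$. By the claim, any of its limit points is a multiplier as required in Definition 3.3. ∎

### 3.2 Important lemmas

Inequality (3.2) below has the form of the descent condition of Absil, Mahony and Andrews [1]. Its constant depends on neither $H_k$ nor $\rho_k$.

**Lemma 3.2.** *Let $G_k\ne0$ and $\theta=\varepsilon_0/(2\sqrt n)$. For any radius $\delta>0$, Algorithm 2.1 returns a step $s$ with*

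$$q_k(0)-q_k(s)\ge\theta\|G_k\|\|s\|\tag{3.2}$$

*and $\|s\|\ge\min\{\delta,\|G_k\|/\|B_k\|\}$.*

*Proof.* The residuals $w_j=-\nabla q_k(s^j)$ of the conjugate gradient method are mutually orthogonal. Step 4 gives $v_j=\|w_j\|^2\sum_{i\le j}w_i/\|w_i\|^2$. Therefore

$$w_j^Tv_j=\|w_j\|^2,\qquad\|v_j\|^2=\|w_j\|^4\sum_{i\le j}\|w_i\|^{-2},\qquad v_i^Tv_j>0.$$

If $v_j$ is used, then $\|w_i\|>\varepsilon_0\|G_k\|$ for all $i\le j$. Orthogonality gives $j<n$, and so $w_j^Tv_j\ge2\theta\|G_k\|\|v_j\|$.

The algorithm makes a move $tv_j$ only if $v_j^TB_kv_j\le0$ or $t\le c_j$. In both cases the move lowers $q_k$ by at least $\frac t2w_j^Tv_j\ge\theta\|G_k\|\|tv_j\|$. Summing over the moves gives (3.2).

Since $v_i^Tv_j>0$, the step is at least as long as the first move. That move has length $\delta$ or $\|G_k\|^3/G_k^TB_kG_k\ge\|G_k\|/\|B_k\|$. ∎

**Lemma 3.3.** *Assume $S_1$–$S_2$, and put $\sigma=\tau_1\theta<1$. Every iteration accepts a step after finitely many trials, and*

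$$Ared_k\ge\tau_1Pred_k\ge\sigma\|G_k\|\|s_k\|,\tag{3.3}$$

$$\|s_k\|\ge\frac{c\,\|G_k\|}{M_k+\rho_k}.\tag{3.4}$$

*Proof.* We may suppose $G_k\ne0$. Put $b=M_k+\rho_k$. Each component of $ZP$ is $P_i$ or $\max\{P_i,0\}$, so $\nabla\phi$ is bounded and Lipschitz on $\Omega$. Hence $\|G_k\|\le Cb$ and $\|B_k\|\le Cb$, and every trial step satisfies $|Ared-Pred|\le Cb\|s\|^2$.

For a rejected step, (3.2) gives $(1-\tau_1)\theta\|G_k\|\|s\|\le Cb\|s\|^2$. Thus $\|s\|\ge c\|G_k\|/b$. Each rejection multiplies the radius by at most $\eta_1$, so there are finitely many rejections.

If there is no rejection, then $\delta_k\ge\delta_{\min}\ge c\|G_k\|/b$. Otherwise $\delta_k$ is $\eta_1$ times the length of a rejected step, and the same bound holds. Lemma 3.2 now gives (3.3) and (3.4). ∎

The next lemma is the standard device for passing from $\liminf$ to $\lim$; compare [8, Section 6.4].

**Lemma 3.4.** *Let $\chi\ge0$ be Lipschitz on $\Omega$. Suppose that $\liminf\chi_k=0$ and that $\sum_{k:\chi_k\ge\varepsilon}\|s_k\|<\infty$ for every $\varepsilon>0$. Then $\chi_k\to0$.*

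*Proof.* Follow the iterates from $k$ to the first index at which $\chi<\varepsilon$. This gives $\chi_k\le\varepsilon+C\sum_{i\ge k,\ \chi_i\ge\varepsilon}\|s_i\|$. Hence $\limsup\chi_k\le\varepsilon$. ∎

### 3.3 Convergence when $\rho_k$ goes to infinity

Throughout this subsection $\rho_k\to\infty$. Put

$$f_{\inf}=\inf_\Omega f_u,\qquad\kappa=\sup_\Omega\|\nabla f_u\|,\qquad u_k=\phi_k+\frac{f_{u_k}-f_{\inf}}{\rho_k}.$$

**Lemma 3.5.** *Assume $S_1$–$S_2$. Then*

$$u_k-u_{k+1}\ge\sigma\|G_k\|\|s_k\|/\rho_k,\tag{3.5}$$

*and $u_k$ and $\phi_k$ have a common limit $\phi_*$. If $S_3$ also holds, then $\nabla\phi_k\to0$.*

*Proof.* Since $\rho_{k+1}\ge\rho_k$, we have $u_{k+1}\le u_k-Ared_k/\rho_k$. This gives (3.5). The limits exist because $u_k\ge0$ and $0\le u_k-\phi_k\le C/\rho_k$.

Fix $\varepsilon>0$. For large $k$, $\|\nabla\phi_k\|\ge\varepsilon$ implies $\|G_k\|\ge\rho_k\varepsilon/2$. By (3.5), the lengths $\|s_k\|$ are summable over these indices. By (3.4) and $M_k+\rho_k\le2M_k\rho_k$, they are at least $c\varepsilon/M_k$. So $S_3$ rules out $\|\nabla\phi_k\|\ge\varepsilon$ for all large $k$. Now apply Lemma 3.4 with $\chi=\|\nabla\phi\|$. ∎

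**Lemma 3.6.** *Assume $S_1$–$S_2$ and $\liminf\|G_k\|>0$. Put $\xi_k=\|\nabla\phi_k\|+1/\rho_k$. Then, for all large $k$,*

$$\rho_k\le C\sqrt{M_k},\qquad\|s_k\|\ge\frac c{M_k},\qquad u_k-u_{k+1}\ge\frac{c\,\xi_k}{M_k}.\tag{3.6}$$

*Proof.* For large $k$,

$$\rho_k\xi_k\le\|G_k\|+\kappa+1\le C\|G_k\|.\tag{3.7}$$

If (2.1) fails at such an index, then (3.3), (3.4) and (3.7) give

$$\frac{c\|G_k\|^2}{M_k+\rho_k}\le Pred_k<\|\nabla\phi_k\|^2\le\frac{C\|G_k\|^2}{\rho_k^2}.$$

So $\rho_k^2\le C(M_k+\rho_k)$, and hence $\rho_k\le C\sqrt{M_k}$.

For an arbitrary large $k$, let $i<k$ be the last index at which (2.1) fails. Then $i$ is large too, and $\rho_k=2\rho_i\le C\sqrt{M_i}\le C\sqrt{M_k}$. The second bound now follows from (3.4). The third follows from the second, (3.5) and (3.7). ∎

Inequality (3.5) cannot control all cluster points, because it charges only $O(1/\rho_k)$ for crossing a nonstationary region. The unscaled merit function charges a fixed amount, but it rises by $\rho_k\phi_{k+1}$ at each doubling. The next proof avoids both defects by capping the slope of the penalty term. It needs no assumption on $H_k$. A related length bound, for continuous trajectories pushed by moving definable sets, is due to Daniilidis and Drusvyatskiy [9].

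**Lemma 3.7.** *Assume $S_1$, $S_2$ and $S_4$. Then*

$$\sum_k\min\{1,\|G_k\|\}\,\|s_k\|<\infty.\tag{3.8}$$

*If $\phi_*=0$, then $f_{u_k}$ converges, and $\rho_k\phi_k\to0$ along every subsequence on which $G_k$ is bounded.*

*Proof.* The cluster points form a compact set on which $\phi=\phi_*$, and the distance from $\bar x_k$ to this set tends to zero. Take a uniform pair $(\eta,\psi)$ for the set. After reducing $\eta$, we may suppose that $\psi$ is defined on $[0,\eta]$. Put $t_k=\phi_k-\phi_*$. For all large $k$ we have $t_k<\eta$, and

$$\psi'(t_k)\|\nabla\phi_k\|\ge1\quad\text{whenever }t_k>0.\tag{3.9}$$

We consider only such $k$. Let $K=\kappa+(\kappa+1)/\sigma$, and define

$$\Theta_k(t)=\begin{cases}\rho_kt,&t\le0,\\[2pt] \displaystyle\int_0^t\min\{\rho_k,K\psi'(a)\}\,da,&0<t\le\eta,\end{cases}\qquad V_k=f_{u_k}+\Theta_k(t_k).$$

*Effect of a step.* The function $\Theta_k$ is concave. A supergradient at $t_k$ is $\omega_k=\rho_k$ if $t_k\le0$, and $\omega_k=\min\{\rho_k,K\psi'(t_k)\}$ otherwise. Hence $D_k=V_k-f_{u_{k+1}}-\Theta_k(t_{k+1})$ satisfies

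$$\begin{aligned}D_k&\ge f_{u_k}-f_{u_{k+1}}+\omega_k(\phi_k-\phi_{k+1})\\ &=\frac{\omega_k}{\rho_k}Ared_k+\Big(1-\frac{\omega_k}{\rho_k}\Big)(f_{u_k}-f_{u_{k+1}}).\end{aligned}$$

There are two cases.

i) If $\omega_k=\rho_k$, then $D_k\ge\sigma\|G_k\|\|s_k\|$ by (3.3).

ii) If $\omega_k<\rho_k$, then $\omega_k\|\nabla\phi_k\|\ge K$ by (3.9). So $(\omega_k/\rho_k)\|G_k\|\ge K-\kappa$. By (3.3), $D_k\ge[\sigma(K-\kappa)-\kappa]\|s_k\|=\|s_k\|$.

In both cases,

$$D_k\ge\sigma\min\{1,\|G_k\|\}\|s_k\|.\tag{3.10}$$

*Effect of a penalty update.* Put $e_k=\Theta_{k+1}(\eta)-\Theta_k(\eta)\ge0$. The difference $\Theta_{k+1}-\Theta_k$ is nonpositive for $t\le0$ and nondecreasing on $[0,\eta]$. It is therefore at most $e_k$ everywhere. Thus

$$V_{k+1}\le V_k-D_k+e_k,\qquad\sum_ke_k\le K\psi(\eta),\tag{3.11}$$

where the second inequality follows by telescoping.

*Lower bound.* If $t_k\ge0$, then $V_k\ge f_{\inf}$. If $t_k<0$, then $V_k=f_{\inf}+\rho_k(u_k-\phi_*)\ge f_{\inf}$, because $u_k$ decreases to $\phi_*$.

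By (3.11), $V_k$ converges and $\sum D_k<\infty$. With (3.10), this proves (3.8).

Now let $\phi_*=0$. Then $0\le\Theta_k(t_k)\le K\psi(\phi_k)\to0$, so $f_{u_k}$ converges. If $\phi_k>0$, then (3.9) and the concavity of $\psi$ give

$$\rho_k\phi_k\le\phi_k\psi'(\phi_k)\,\rho_k\|\nabla\phi_k\|\le\psi(\phi_k)(\|G_k\|+\kappa).$$

This proves the last assertion. ∎

**Lemma 3.8.** *Assume $S_1$–$S_4$. Then every cluster point is asymptotically stationary.*

*Proof.* Suppose that a cluster point $\bar x_*$ is not. Since $\nabla\phi_k\to0$, there is $\varepsilon\in(0,1)$ such that $\|G_k\|\ge\varepsilon$ for all large $k$ in the set
$$\mathcal K=\{k:\|\bar x_k-\bar x_*\|<2\varepsilon\}.$$
By (3.8), $\sum_{k\in\mathcal K}\|s_k\|<\infty$. Choose $k_1$ with $\|\bar x_{k_1}-\bar x_*\|<\varepsilon$ and $\sum_{k\in\mathcal K,\,k\ge k_1}\|s_k\|<\varepsilon$.

By induction, every $k\ge k_1$ belongs to $\mathcal K$. Hence $\sum\|s_k\|<\infty$ and $\liminf\|G_k\|>0$. Lemma 3.6 then gives $\sum1/M_k<\infty$, contrary to $S_3$. ∎

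Without $S_4$ we can still find one good subsequence. We use the following case of Yomdin's quantitative Sard theorem [24]. If $\Phi\in C^r(\Re^n)$, $r\ge2$, and $\mathcal B$ is a ball, then there is $C$ such that, for $0<t\le1$, the set
$$\{\Phi(z):z\in\mathcal B,\ \|\nabla\Phi(z)\|\le t\}$$
can be covered by at most $Ct^{-n/r}$ intervals of length $t$.

**Lemma 3.9.** *Assume $S_1$–$S_2$. Then $\liminf\|G_k\|=0$ under either of the following conditions.*

*(a) $\sum M_k^{-3/2}=\infty$.*

*(b) $\{\bar x_k\}$ is bounded, $P\in C^r(\Re^n)$ for an integer $r\ge2$, and $\sum M_k^{-a}=\infty$ for some $a>1+n/(2r)$.*

*Proof.* Suppose not, and discard finitely many indices so that (3.6) holds. Then $u_k-u_{k+1}\ge c/(\rho_kM_k)\ge cM_k^{-3/2}$, which contradicts (a).

Condition (b) implies $S_3$, so $\xi_k\to0$ by Lemma 3.5. For $i\ge0$ put
$$\mathcal K_i=\{k:2^{-i-1}<\xi_k\le2^{-i}\}.$$
At $\bar x_k$, the function $\phi$ has the same value and gradient as $\frac12\|Z_kP(\cdot)\|^2$. There are finitely many such functions, and they are $C^r$. By Yomdin's theorem, the values $\phi_k$ with $k\in\mathcal K_i$ lie in at most $C2^{in/r}$ intervals of length $2^{-i}$.

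By (3.6), the intervals $(u_k-c\xi_k/M_k,\,u_k]$ are pairwise disjoint. For $k\in\mathcal K_i$, such an interval lies within $C2^{-i}$ of $\phi_k$, because $u_k-\phi_k\le C/\rho_k\le C\xi_k$. Comparing total lengths gives

$$\sum_{k\in\mathcal K_i}\frac1{M_k}\le C2^{in/r}.$$

On $\mathcal K_i$ we also have $2^i\le1/\xi_k\le\rho_k\le C\sqrt{M_k}$. Therefore

$$\sum_i\sum_{k\in\mathcal K_i}M_k^{-a}\le C\sum_i2^{\,i(n/r-2(a-1))}<\infty.$$

The sets $\mathcal K_i$ contain all large $k$, so this contradicts (b). ∎

### 3.4 Convergence when $\rho_k$ is bounded

**Lemma 3.10.** *Assume $S_1$–$S_3$, and let $\{\rho_k\}$ be bounded. Then $G_k\to0$, $\nabla\phi_k\to0$ and $\nabla f_{u_k}\to0$.*

*Proof.* For large $k$ we have $\rho_k=\tilde\rho$, and (2.1) holds. The values $\ell(\bar x_k;\tilde\rho)$ then decrease to a finite limit, so $\sum Ared_k<\infty$.

By (3.3) and (3.4), $\sum\|G_k\|\|s_k\|<\infty$ and $\sum\|G_k\|^2/M_k<\infty$. Thus $\liminf\|G_k\|=0$ by $S_3$. Lemma 3.4 with $\chi=\|\nabla\ell(\cdot\,;\tilde\rho)\|$ gives $G_k\to0$.

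Suppose that $\|\nabla\phi_k\|\ge\varepsilon$ along a subsequence. Since $Pred_k\to0$, inequality (2.1) forces $\delta_k\to0$ along it. For its large indices,

$$\tau_1\varepsilon\delta_k\le Ared_k\le\|G_k\|\delta_k+C\delta_k^2.$$

Dividing by $\delta_k$ gives a contradiction. Hence $\nabla\phi_k\to0$, and $\nabla f_{u_k}=G_k-\tilde\rho\nabla\phi_k\to0$. ∎

The two cases together give the main result.

**Theorem 3.11.** *Assume $S_1$–$S_3$. The iterates of Algorithm 2.4 have the following properties.*

*(i) $\lim\|\nabla P_kZ_kP_k\|=0$. If $\{\rho_k\}$ is bounded, then*
$$\lim_{k\to\infty}\big[\|\nabla f_{u_k}\|+\|\nabla P_kZ_kP_k\|\big]=0.$$

*(ii) If $S_4$ holds, every cluster point is asymptotically stationary. Every feasible cluster point is a CAKKT point of (1.2), and is C-stationary if it satisfies MPCC-MFCQ. If all cluster points are feasible, then $f_u(\bar x_k)$ converges.*

*(iii) Without $S_4$, each of conditions (a) and (b) of Lemma 3.9 implies*
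$$\liminf_{k\to\infty}\big[\|\nabla f_{u_k}+\rho_k\nabla P_kZ_kP_k\|+\|\nabla P_kZ_kP_k\|\big]=0.\tag{3.12}$$

*Proof.* Part (i) follows from Lemmas 3.5 and 3.10. Part (iii) follows from (i) and Lemmas 3.9 and 3.10.

For (ii), suppose first that $\rho_k\to\infty$. Lemma 3.8 gives asymptotic stationarity. If some cluster point is feasible, then $\phi_*=0$. Lemma 3.7 then gives the CAKKT property and the convergence of $f_{u_k}$.

Suppose next that $\rho_k$ is bounded. Lemma 3.10 gives asymptotic stationarity. Also $\rho_k\phi_k\to0$ along any subsequence with a feasible limit. If all cluster points are feasible, then $\phi_k\to0$, and $f_{u_k}=\ell(\bar x_k;\tilde\rho)-\tilde\rho\phi_k$ converges.

In both cases C-stationarity follows from Lemma 3.1(ii). ∎

**Corollary 3.12.** *Assume $S_1$–$S_3$, and let $\{\bar x_k\}$ be bounded. The conclusions of Theorem 3.11(ii) hold in each of the following cases.*

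*(a) $P$ is semialgebraic or real analytic.*

*(b) All cluster points are feasible and satisfy MPCC-MFCQ. In this case all of them are C-stationary and have the same objective value.*

*Proof.* Assumption $S_4$ holds by the remarks after Definition 3.1 in case (a), and by Lemma 3.1(i) in case (b). ∎

## 4 Application

Assumption $S_3$ holds whenever $\|H_k\|=O(k)$. As is well known, this includes the Powell symmetric Broyden update. With $d=\nabla f_{u_{k+1}}-\nabla f_{u_k}$ and $\Pi=I-s_ks_k^T/\|s_k\|^2$, that update is

$$H_{k+1}=\Pi H_k\Pi+\frac{ds_k^T+s_kd^T}{\|s_k\|^2}-\frac{(d^Ts_k)\,s_ks_k^T}{\|s_k\|^4},$$

and it is skipped if $s_k=0$. Under $S_1$ we get $\|H_{k+1}\|\le\|H_k\|+C$. So Corollary 3.12 applies to this quasi-Newton version of the method without any bound on its matrices.

The three problems below show that the hypotheses are needed. In each, the follower minimizes $y^2/2$ without constraints, and $y_0=0$. The follower then contributes only the equation $y=0$, and all iterates have $y_k=0$. The iterates are bounded, and $S_1$–$S_2$ hold on a ball.

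### Problem 1: a nonstationary cluster point with exact Hessians

**Proposition 4.1.** *Let $\tau_1\le1/4$ and $\delta_0=\delta_{\max}=1$. Take $f_u=x/8$ and its exact Hessian $H_k=0$. There are $g_u\in C^\infty(\Re)$ and a starting point for which $x=1$ is a cluster point and $g_u(1)<0$. Moreover, $f_u(\bar x_k)$ does not converge.*

*Proof.* For $j\ge0$ put

$$a_j=-\frac1{j+100},\qquad R_j=\frac{a_{j+1}-a_j}4,\qquad e_j=2^{-j-2}R_j,$$
$$b_j=a_j+\tfrac34,\qquad d_j=a_j+e_j+1,\qquad l_j=d_{j+1}-b_j\in(0.25,\,0.26).$$

Let $\chi$ be a smooth function equal to 1 on $[-\frac12,\frac12]$ and to 0 outside $(-1,1)$. Define

$$g_u(x)=-\chi(8x-8)+\sum_{j\ge0}\left[\chi\Big(\frac{x-a_j}{R_j}\Big)\frac{\frac32-(x-a_j)}{\sqrt{12\cdot2^j}}+\chi\Big(\frac{x-b_j}{R_j}\Big)\frac{2l_j-(x-b_j)}{\sqrt{2^{j+4}\,l_j}}\right].$$

The terms have disjoint supports. The function is $C^\infty$ because $\sum_j2^{-j/2}R_j^{-i}<\infty$ for every $i$.

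Near $d_j$ the constraint is inactive, so $8\ell=x$. For $|v|\le R_j/2$,

$$\begin{aligned}8\ell(a_j+v;2^j)&=a_j+\tfrac34+\tfrac13v^2,\\ 8\ell(a_j+v;2^{j+1})&=a_j+\tfrac32-v+\tfrac23v^2,\\ 8\ell(b_j+v;2^{j+1})&=b_j+2l_j-v+\tfrac{1}{2l_j}v^2.\end{aligned}$$

Since $g_u$ is affine on these intervals, the same quadratics are the models $8q_k$. Starting from $d_j$ with $\rho=2^j$ and radius 1, we obtain Table 1.

| Point | $\rho$ | Step | $8Pred$ | $8Ared$ | $8\lVert\nabla\phi\rVert$ |
|---|---|---|---|---|---|
| $d_j$ | $2^j$ | $-1$ | $1$ | $\frac14+e_j-\frac13e_j^2$ | $0$ |
| $a_j+e_j$ | $2^j$ | $-e_j$ | $\frac13e_j^2$ | $\frac13e_j^2$ | $2^{-j}(1-\frac23e_j)$ |
| $a_j$ | $2^{j+1}$ | $\frac34$ | $\frac38$ | $\frac34-2l_j$ | $2^{-j}$ |
| $b_j$ | $2^{j+1}$ | $l_j$ | $\frac12l_j$ | $l_j$ | $2^{-j}$ |

*Table 1: One cycle for Problem 1.*

All four ratios $Ared/Pred$ exceed $1/4$. So the steps are accepted and the radius stays equal to 1. Test (2.1) reads $8Pred\ge(8\|\nabla\phi\|)^2/8$, and it fails only in the second row.

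The cycle therefore ends at $d_{j+1}$ with $\rho=2^{j+1}$. With $x_0=d_0$, the cluster points are $0$, $3/4$ and $1$. ∎

The point $x=1$ is feasible and satisfies MPCC-MFCQ, so $\phi$ has the KL property there. Yet it is not stationary. Thus $S_4$ cannot be dropped, even under the assumptions $S_1$–$S_3$ of [13]. Nor is it enough to impose the KL property only at the cluster point in question.

### Problem 2: Powell's condition is needed

**Proposition 4.2.** *Let $1\le A_0\le A_1\le\cdots$ with $\sum1/A_k<\infty$. For $f_u=x$ and no upper level constraint, there are matrices with $\|H_k\|=O(A_k)$ for which the iterates converge and $\|G_k\|=1$ for all $k$.*

*Proof.* Take $H_k=\mathrm{diag}(2A_k/\delta_0,\,0)$. Each step changes $x$ by $-\delta_0/(2A_k)$ and has $Ared_k=2Pred_k$. So all steps are accepted, and their lengths are summable. ∎

### Problem 3: without the KL property, Powell's condition is not sufficient

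The construction is inspired by Whitney's function that is nonconstant on a critical arc [22b], and by spiral examples for gradient methods such as the one in [1]. It uses two classical results.

*Assouad's theorem* [4]. For $0<a<1$ and a compact interval $J$, there are a dimension $d$ and a map $\Phi:J\to\Re^d$ with
$$c|t-t'|^a\le\|\Phi(t)-\Phi(t')\|\le C|t-t'|^a.$$

*Whitney's extension theorem* [22a]. Let polynomials $T_\zeta$ of degree at most $r$ be attached to the points $\zeta$ of a compact set. Suppose that

$$|\partial^\iota(T_\zeta-T_{\zeta'})(\zeta')|\le C\|\zeta-\zeta'\|^{r+1-|\iota|}\qquad\text{for }|\iota|\le r.\tag{4.1}$$

Then they are the Taylor polynomials of a $C^r$ function on the whole space. If formal series are given whose truncations satisfy (4.1) for every $r$, the function can be taken $C^\infty$.

**Proposition 4.3.** *Consider either of the following cases.*

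*(a) $2\le r<\infty$, and $1\le A_0\le A_1\le\cdots$ satisfies $\sum A_k^{-3/2}<\infty$.*

*(b) $r=\infty$ and $A_k=k+1$.*

*For any parameters of Algorithm 2.4, there are an NBLO problem with $C^r$ data, a starting point, and matrices with $\|H_k\|=O(A_k)$ such that the iterates are bounded, all cluster points are feasible, and*

$$\inf_k\ \inf_\mu\|\nabla f_{u_k}+\nabla P_k\mu\|>0.$$

*Proof.* **Step 1: a decreasing profile.** Put

$$N_j=\#\{k:A_k<4^{j+1}\},\qquad L_j=2+\lceil4^{-j}N_j\rceil,\qquad\bar t_0=0,\qquad\bar t_{j+1}=\bar t_j+L_j.$$

Exchanging the order of summation gives $\sum_j8^{-j}N_j\le C\sum_kA_k^{-3/2}$. Hence $\sum2^{-j}L_j<\infty$ in both cases.

Fix a smooth function $S$ on $[0,1]$ with $0\le S'\le2$, equal to 0 near 0 and to 1 near 1. Define

$$\omega(t)=2^{-j-S((t-\bar t_j)/L_j)}\qquad\text{for }t\in[\bar t_j,\bar t_{j+1}],$$

and $\omega(t)=1$ for $t<0$. Then $\omega$ is smooth and integrable on $[0,\infty)$. Also $-1\le(\log\omega)'\le0$, and each higher derivative of $\log\omega$ is bounded. Put

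$$U(t)=\Big(2\int_t^\infty\omega\Big)^{1/2},\qquad\gamma=-U'=\frac\omega U,\qquad Q=\frac\gamma U.$$

Since $\omega(t+v)\ge e^{-v}\omega(t)$ for $v\ge0$, we have $U^2\ge2\omega$. So $0<Q\le\frac12$, and $U$ and $\gamma$ tend to zero.

The identity $Q'=Q\,((\log\omega)'+2Q)$ shows by induction that each derivative of $Q$ is bounded. Since $(\log\gamma)'=(\log\omega)'+Q$, it follows that

$$|(\log\gamma)'|\le1,\qquad|U^{(i)}|\le C_i\gamma\quad(i\ge1).\tag{4.2}$$

Integrating $\gamma$ over unit intervals adjacent to $t$ and to $t'$ gives

$$\gamma(t)+\gamma(t')\le C|U(t)-U(t')|\qquad\text{if }|t-t'|\ge1.\tag{4.3}$$

**Step 2: a curve.** We construct $\Psi:[0,\infty)\to\Re^d$ with Lipschitz constant at most $1/20$, with a limit $\Psi(\infty)$, and such that

$$|U(t)-U(t')|\le C\|\Psi(t)-\Psi(t')\|^{r+1}\qquad\text{if }|t-t'|\ge1.\tag{4.4}$$

In case (a), take $\Phi$ from Assouad's theorem with $a=1/(r+1)$ and $J=[0,U(0)]$. Let $\Psi$ be the piecewise linear interpolant of $\Phi\circ U$ on a grid of spacing $1/m$.

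By (4.2), the interpolation error at $t$ is at most $C(\gamma(t)/m)^a$. By (4.3), if $|t-t'|\ge1$, the errors at $t$ and $t'$ are at most $Cm^{-a}|U(t)-U(t')|^a$. For large $m$, the lower bound on $\Phi$ therefore gives (4.4). The interpolant is Lipschitz and tends to $\Phi(0)$. Multiplying it by a small constant gives the required Lipschitz bound.

In case (b), $L_j\le6$, so $U(t)\le C2^{-t/12}$. Take $\Psi(t)=1/(20(t+1))$. For $t'\ge t+1$ we have $|\Psi(t)-\Psi(t')|\ge c(t+1)^{-2}$. So (4.4) holds for every finite $r$.

Now put $\Gamma(t)=(\cos t,\sin t,\Psi(t))$. By (4.4), this curve is injective and does not meet the unit circle at height $\Psi(\infty)$. The union of the curve and that circle is compact.

**Step 3: the constraint.** Define $W_t(\zeta)=U(\vartheta)$, where $\vartheta\in(t-\pi,t+\pi)$ is the polar angle of $(\zeta_1,\zeta_2)$. Attach to $\Gamma(t)$ the Taylor expansion of $W_t$ there. Attach zero to the points of the circle. We verify (4.1).

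i) Let $|t-t'|\le1$. Both expansions come from the single function $W_t$. By (4.2), its derivatives of order $r+1$ on the segment from $\Gamma(t)$ to $\Gamma(t')$ are bounded uniformly in $t$ and $t'$. Taylor's theorem gives (4.1).

ii) Let $|t-t'|\ge1$, and put $D=\|\Gamma(t)-\Gamma(t')\|$. By (4.2)–(4.4), the constant terms differ by $O(D^{r+1})$, and all other Taylor coefficients are $O(D^{r+1})$. Since $D$ is bounded, (4.1) follows.

iii) Pairs involving the circle follow from ii) by letting $t$ or $t'$ tend to infinity.

We obtain a $C^r$ function $W$ that vanishes on the circle and satisfies

$$W(\Gamma(t))=U(t),\qquad\nabla W(\Gamma(t))=-\gamma(t)E(t),\qquad E(t)=(-\sin t,\cos t,0).$$

Choose $\beta>0$ such that $1/(4\beta)$ is an integer and $5\beta\le\min\{\delta_0,1/10\}$. The leader's variable is $x=(x_1,\zeta)$, and

$$f_u=\frac\beta{16}(x_1+1)^2,\qquad g_u=\sqrt\beta\,W(\zeta).$$

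**Step 4: the iterates.** Put $b_j=\beta4^{-j}$. Divide $[\bar t_j,\bar t_{j+1}]$ into consecutive intervals of lengths $4b_j,\dots,4b_j,3b_j,b_j$. There are more than $N_j$ of them.

Let $0=t_0<t_1<\cdots$ be all the division points, and put $\Delta_k=t_{k+1}-t_k$. Say that $k$ is in stage $j$ if $\bar t_j\le t_k<\bar t_{j+1}$. In that case $A_k\ge4^j$, because $j=0$ or $k\ge N_{j-1}$.

We choose the $H_k$ so that, in stage $j$,

$$x_k=(0,\Gamma(t_k)),\qquad\rho_k=2^j,\qquad\delta_k\ge\delta_0.\tag{4.5}$$

This holds for $k=0$ by the choice of starting point. Suppose that it holds for $k$. Regard $E=E(t_k)$ as a vector of the whole space, and let $E_0$ be the unit vector of $x_1$. Then

$$\nabla\phi_k=-\beta\omega(t_k)E,\qquad G_k=\beta\big(\tfrac18E_0-\rho_k\omega(t_k)E\big),\qquad\tfrac12\le\rho_k\omega(t_k)\le1.$$

Let $s$ be the step to the next point in (4.5). It satisfies

$$E_0^Ts=0,\qquad E^Ts=\sin\Delta_k,\qquad\|s-\Delta_kE\|\le\frac{\Delta_k^2}2+\frac{\Delta_k}{20}\le\frac{\Delta_k}{10}.$$

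In particular $\|s\|<\delta_0$. The angle $\varphi$ between $-G_k$ and $s$ satisfies

$$\arctan\tfrac18\le\varphi\le\arctan\tfrac14+\arcsin\tfrac1{10}<\tfrac\pi6.$$

Take orthonormal vectors $E_1=-G_k/\|G_k\|$ and $E_2$ with $s=\|s\|(\cos\varphi\,E_1+\sin\varphi\,E_2)$. Choose $H_k$ so that $B_k$ vanishes on their orthogonal complement and, in the basis $E_1,E_2$, equals

$$\frac{\|G_k\|}{\|s\|(\cos\varphi-\sin\varphi)}\begin{pmatrix}1&-1\\-1&\cot\varphi\end{pmatrix}.$$

This block is positive definite, and $B_ks=-G_k$. Also $\|H_k\|\le\|B_k\|+C\rho_k\le C4^j\le CA_k$.

The first move of Algorithm 2.1 has length $\|s\|(\cos\varphi-\sin\varphi)<\delta_k$. It leaves the residual $\|G_k\|E_2$, so the algorithm continues. The second move ends at $s$ with zero residual. For this step,

$$Pred_k=\tfrac12\beta\rho_k\omega(t_k)\sin\Delta_k\le\beta\rho_k\int_{t_k}^{t_{k+1}}\omega=Ared_k.$$

So it is accepted, and the radius does not decrease.

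Since $\|\nabla\phi_k\|<\delta_k$, test (2.1) fails exactly when $\sin\Delta_k<2\beta\omega(t_k)/\rho_k$. The right side lies in $[b_j,2b_j]$. Thus the test fails for $\Delta_k=b_j$ and holds for $\Delta_k\in\{3b_j,4b_j\}$. The parameter is doubled exactly at the last step of each stage, which proves (4.5) by induction.

All cluster points lie on the circle and are feasible. Finally, $P$ does not depend on $x_1$. So the first component of $\nabla f_{u_k}+\nabla P_k\mu$ equals $\beta/8$ for all $k$ and $\mu$. ∎

Table 2 summarizes the results for $f_u\in C^2$, bounded iterates, and $\|H_k\|=O(k^p)$ with $p\ge0$. In its second row, Lemma 3.9(b) is applied with $r$ large.

| Constraints $P$ | (3.12) holds for all problems and all such $H_k$ exactly when | Sufficiency | Necessity |
|---|---|---|---|
| $C^r$ with $2\le r<\infty$, dimension unrestricted | $p\le2/3$ | Theorem 3.11(iii) | Proposition 4.3(a) |
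| $C^\infty$ | $p<1$ | Theorem 3.11(iii) | Proposition 4.3(b) |
| analytic, or $C^2$ and semialgebraic | $p\le1$ | Corollary 3.12(a) | Proposition 4.2 |

*Table 2: Admissible growth of the Hessian approximations.*

In the last row, every cluster point is asymptotically stationary. In the first two rows this can fail even for $H_k=0$, by Proposition 4.1.

## 5 Conclusions

For bounded iterates, under Powell's condition and the KL property of the constraint violation, every cluster point of the penalty trust-region method of [13] is asymptotically stationary. No bound on the penalty parameter is needed. Infinite differentiability cannot replace the KL property, and the smoothness of the constraints determines how fast the Hessian approximations may grow.

The results concern the KKT form (1.2). They do not exclude infeasible stationary points of the violation, and they do not assert that the iterates converge to a single point.
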